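\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{setting}[lemma]{Setting}

\begin{document}

\title{Saddle points and the error of\\ stochastic gradient descent:\\
Sharp convergence rates\\ on Morse--Smale landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
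\maketitle

\begin{abstract}
Jentzen and von Wurstemberger determined the mean square convergence rate of
stochastic gradient descent (SGD) with learning rates $\gamma n^{-\nu}$ for a
quadratic problem. We extend their theorem to nonconvex objective functions
with finitely many local minima and saddle points. We assume the Morse--Smale
condition and nondegenerate noise with all moments; the noise may be discrete.
For $\nu=1$ the saddle points create a new regime. The root mean square rate is
$\min\{\frac12,\gamma\lambda,\frac{\gamma\kappa}{2}\}$, where $\lambda$ is the
least Hessian eigenvalue at a local minimum and $\kappa$ is the least absolute
sum of the negative Hessian eigenvalues at a saddle point. If
$\kappa\ne2\lambda$, our lower and upper bounds agree up to constant factors for
all $\gamma,\nu\in(0,\infty)$. The formula can fail without transversality.
\end{abstract}

\newpage
\tableofcontents

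\section{Introduction}

Stochastic gradient descent (SGD) is often applied to objective functions with
many critical points, but precise results on its mean square error mostly
concern objective functions with only one. For the loss
$\frac\alpha2\norm{\theta-x}^2$ and the learning rates $\gamma n^{-\nu}$, Jentzen
and von Wurstemberger \cite[Theorem~1.1]{JvW} proved that the root mean square
rate is $\nu/2$ if $\nu<1$, is $\min\{1/2,\gamma\alpha\}$ up to an arbitrarily
small loss if $\nu=1$, and is $0$ if $\nu>1$. For problems with a single
equilibrium there are further upper bounds, lower bounds, and moment asymptotics
(cf., e.g., \cite{BM,BCDKM,CDBM,Chung,HWZM,KS,NNvD,Walton}). For nonconvex
problems it is known that SGD almost surely avoids saddle points
\cite{BD,MHKC,Pemantle} and leaves them quickly with high probability \cite{GHJY}.
Rates are known on the event that the process converges to, or stays near, a
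given minimum (cf., e.g., \cite{FGJ,MHKC,Pelletier}). These results do not
determine the unconditional error, which depends on the small probability that
the process is still delayed by a saddle point at time $n$.

In this article we compute that probability up to constant factors, and we use
it to extend the theorem of \cite{JvW} to nonconvex problems. For a critical
point $z$ of $f$ we write $W^s(z)$ and $W^u(z)$ for its stable and unstable
manifolds under the flow of $-\nabla f$. We write $z\succ z'$ if $z\ne z'$ and
$W^u(z)\cap W^s(z')\ne\emptyset$. Every critical point other than a local
minimum is called a saddle point. Finally, $a_n\asymp b_n$ means that there are
$c,C\in(0,\infty)$ with $cb_n\le a_n\le Cb_n$ for all large $n$.

\begin{theorem}\label{thm:intro}
Let $d\in\N$, $\gamma,\nu\in(0,\infty)$, let $X_n$, $n\in\N$, be i.i.d.\ random
variables in a measurable space $\mathcal X$, let
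$F\colon\R^d\times\mathcal X\to\R$ be measurable and differentiable in its first
argument, let $G=\nabla_\theta F$, and let $f\in C^3(\R^d,\R)$ satisfy
$f(\theta)=\E[F(\theta,X_1)]$ and $\nabla f(\theta)=\E[G(\theta,X_1)]$. Let
$\Theta_0$ be independent of $(X_n)_{n\in\N}$ with finite moments of all orders,
and let
\begin{equation}
\Theta_n=\Theta_{n-1}-\tfrac{\gamma}{n^\nu}\,G(\Theta_{n-1},X_n),\qquad n\in\N.
\end{equation}
Assume the following.
\begin{enumerate}
\item[\rm(A1)] The Hessian of $f$ is invertible at every critical point, and
$\liminf_{\norm\theta\to\infty}\ip{\theta}{\nabla f(\theta)}/\norm\theta^2>0$.
\item[\rm(A2)] The map $\theta\mapsto G(\theta,X_1)$ is Lipschitz continuous into
$L^2(\P)$, the covariance matrix $\Sigma(\theta)$ of $G(\theta,X_1)$ is
invertible for all $\theta$, and
$\sup_\theta\E[\norm{G(\theta,X_1)}^q]/(1+\norm\theta)^q<\infty$ for all $q\in\N$.
\item[\rm(A3)] For all critical points $z,z'$ the manifolds $W^u(z)$ and
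$W^s(z')$ are transversal.
\item[\rm(A4)] For all large $n$ the law of $\Theta_n$ has support $\R^d$.
\end{enumerate}
Let $\cM$ be the set of local minima and $\cS$ the set of saddle points of $f$.
For $z\in\cS$ let $\kappa(z)$ be the sum of the absolute values of the negative
eigenvalues of $\nabla^2f(z)$, counted with multiplicity. Let
\begin{equation}
\lambda=\min_{\vartheta\in\cM}\lambda_{\min}(\nabla^2f(\vartheta)),\qquad
\kappa=\inf_{z\in\cS}\kappa(z)\in(0,\infty],
\end{equation}
let $\ell$ be the largest number of indices $i$ with $\kappa(z_i)=\kappa$ in a
chain $z_1\succ\dots\succ z_k$ of $k\ge1$ saddle points, and let
\begin{equation}
\begin{split}
s_n&=\begin{cases}
n^{-\nu/2}&\colon\nu<1\\
n^{-\min\{1/2,\gamma\lambda\}}&\colon\nu=1,\ \gamma\lambda\ne1/2\\
n^{-1/2}(\ln n)^{1/2}&\colon\nu=1,\ \gamma\lambda=1/2\\
1&\colon\nu>1,
\end{cases}\\
\pi_n&=\begin{cases}
n^{-\gamma\kappa}(\ln n)^{\ell-1}&\colon\nu=1,\ \cS\ne\emptyset\\
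0&\colon\text{otherwise.}
\end{cases}
\end{split}
\end{equation}
If $\kappa\ne2\lambda$, then
\begin{enumerate}[(i)]
\item we have $\E[\dist(\Theta_n,\cM)^2]\asymp s_n^2+\pi_n$,
\item for $\nu\le1$ the process converges almost surely to an $\cM$-valued
random variable $\Theta_\infty$, and
$\E[\norm{\Theta_n-\Theta_\infty}^2]\asymp s_n^2+\pi_n$, and
\item for $\nu\le1$ we have
$\E[f(\Theta_n)]-\E[f(\Theta_\infty)]\asymp s_n^2+\pi_n$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is contained in Theorem~\ref{thm:main} below, which
treats all $L^p$-errors and covers the case $\kappa=2\lambda$ up to one factor
$\ln n$. For the loss in \cite{JvW} we have $\cS=\emptyset$ and $\lambda=\alpha$.
The term $s_n$ is the one that classical limit theorems suggest
\cite{Chung,MR,Zhang}, and we claim no novelty for it. Our contribution is the
term $\pi_n$. To the best of our knowledge, neither the upper nor the lower bound
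of this order was known.

Let us describe the regimes. For slowly decaying learning rates ($\nu<1$) the
saddle points do not affect the order of the error, and for very fast decaying
learning rates ($\nu>1$) the error does not vanish. For fast decaying learning
rates ($\nu=1$) the root mean square rate is
\begin{equation}
\min\{\tfrac12,\ \gamma\lambda,\ \tfrac{\gamma\kappa}2\}.
\end{equation}
The first two entries correspond to the two sources of error identified in
\cite{JvW}: the noise and the limited time for which the gradient flow is
followed. The third entry comes from rare, long delays at saddle points. It
involves all negative eigenvalues, and not only the most negative one. In $L^p$
it becomes $\gamma\kappa/p$. Hence, if there is a saddle point, no choice of
$\gamma$ gives the rate $1/2$ for all $p$.

As an example let $d=1$, let $X_1$ be standard normal, and let
$F(\theta,x)=\frac12(\theta-x)^2+2e^{-\theta^2/2}$. Then $\lambda=2\ln2$ and
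$\kappa=1$. For the learning rates $1/(2n)$ we have $\gamma\lambda>1/2$, which is
the regime of the usual central limit theorem at each minimum. Yet the root mean
square error has the exact order $n^{-1/4}$.

Hypothesis (A3) is Smale's transversality condition \cite{Smale}. It always holds
if $d=1$, and it cannot be omitted (Proposition~\ref{prop:example}). Hypothesis
(A4) is used only for the lower bounds. It holds if every $G(\theta,X_1)$ has
full support. It also holds if $\Theta_0$ has full support and all maps
$\theta\mapsto\theta-\gamma n^{-\nu}G(\theta,x)$ are continuous and onto, so finite
data sets with Gaussian initialization are allowed. Our hypotheses on the noise
are stronger than the positive finite variance required in \cite{JvW}. For the
quadratic loss that weaker hypothesis suffices; see the end of
Subsection~\ref{sub:main}.

The sum of the unstable exponents is a familiar escape rate in dynamics. It
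appears in the volume lemma of Bowen and Ruelle \cite{BR}, in Kifer's work on
small random perturbations \cite{Kifer}, and in the correlation spectrum of
Morse--Smale gradient flows found by Dang and Rivi\`ere \cite{DR}. Polynomially
rare delays of small-noise diffusions, including the effect of saddle
connections, are studied in \cite{BC,BCP}. Our volume estimate adapts the idea of
the volume lemma to time-dependent perturbations by means of Hadamard's graph
transform and Palis' inclination lemma \cite{KH,Palis}. Viewing SGD as a
perturbed flow is the classical ODE method (cf., e.g., \cite{Benaim}). A volume
estimate does not apply directly, because the law of $\Theta_n$ may be purely
atomic. We therefore observe the process with a small artificial error, and we
bound the law of the observed innovations from both sides by product measures.
For $\nu=1$ this costs only a constant factor over the whole time axis.

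Section~\ref{sec:basic} contains the setting, the comparison with product
measures, and the volume estimate. The upper bounds are proved in
Section~\ref{sec:upper}. The lower bounds are proved in Section~\ref{sec:lower},
which ends with the main result.

\section{Basic properties of the SGD process and of the gradient flow}
\label{sec:basic}

This section provides the two tools on which both directions of the error
analysis rest, namely Proposition~\ref{prop:compare} and
Proposition~\ref{prop:volume}.

\subsection{Setting}

\begin{setting}\label{setting}
Consider the objects introduced in Theorem~\ref{thm:intro} and assume {\rm(A1)}
and {\rm(A2)}. Let
\[
\gamma_n=\gamma n^{-\nu},\qquad t_n=\sum_{k=1}^n\gamma_k,\qquad
S_n=\sum_{k=1}^n\gamma_k^2e^{-2\lambda(t_n-t_k)}.
\]
Let $L\ge1$ be a Lipschitz constant of $\nabla f$, let $(\varphi_t)_{t\in\R}$ be
the flow of $-\nabla f$, and let $\Phi=\varphi_1$. Let $\mu>0$, $R\ge1$ satisfy
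$\ip\theta{\nabla f(\theta)}\ge\mu\norm\theta^2$ for $\norm\theta\ge R$, and let
$\B_0$ and $\B$ be the closed balls around $0$ with radii $R+2$ and $R+3$. Let
$K>0$ satisfy
\begin{equation}\label{eq:K}
\norm{\nabla f(\vartheta+y)-\nabla^2f(\vartheta)y}\le K\norm y^2
\qquad(\vartheta\in\cM,\ \norm y\le1).
\end{equation}
Let $0<r_0\le\min\{1,\lambda/(6K)\}$ be less than a quarter of the distance
between any two distinct critical points, let $0<r\le r_0e^{-2L}/3$, let
$U_\vartheta$ be the open ball of radius $r$ around $\vartheta\in\cM$, and let
$U=\bigcup_{\vartheta\in\cM}U_\vartheta$.
\end{setting}

By (A1) there are finitely many critical points, all of norm less than $R$, and
every forward orbit of the flow converges to one of them. The map $\Phi$ is a
$C^2$ diffeomorphism which sends $\B$ into its interior. By \eqref{eq:K},
\begin{equation}\label{eq:local}
\ip y{\nabla f(\vartheta+y)}\ge(\lambda-K\norm y)\norm y^2
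\ge\tfrac56\lambda\norm y^2\qquad(\vartheta\in\cM,\ \norm y\le r_0),
\end{equation}
so $\Phi$ sends the closure of $U_\vartheta$ into $U_\vartheta$.

A \emph{perturbation} is a sequence $g=(g_j)_{j\in\N_0}$ of $C^1$ maps
$\B\to\R^d$. We write
\[
\delta_j=\norm{g_j-\Phi}_{C^1(\B)},\qquad\Delta_m=\sum_{j<m}\delta_j,
\]
and we call $\sup_j\delta_j$ the \emph{size} of $g$. We only consider sizes so
small that every $g_j$ maps $\B$ into its interior and every $U_\vartheta$ into
itself. The sets
\begin{equation}
E_m(g)=\{x\in\B\colon(g_{m-1}\circ\dots\circ g_0)(x)\notin U\}
\end{equation}
then decrease in $m$. The letters $c,C$ denote positive constants which may
change from line to line. They may depend on the setting and on moment
exponents, but not on time indices or on the perturbation.

\subsection{A priori estimates}

\begin{lemma}\label{lem:apriori}
Assume Setting~\ref{setting}. Then
\begin{enumerate}[(i)]
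\item for $q\ge1$ and $k\le n$ we have
$\E[(1+\norm{\Theta_n})^q\,|\,\Theta_k]^{1/q}\le
e^{C(t_n-t_k)}(1+\norm{\Theta_k})$,
\item for $\nu\le1$ and all $p,q\ge0$ we have
$\E[\norm{\Theta_n}^p\one_{\{\norm{\Theta_n}>R+1\}}]=O(n^{-q})$, and
\item for $\nu\le1$ we have $S_n\asymp s_n^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
By (A2) and Minkowski's inequality, step $n$ multiplies the conditional
$L^q$-norm of $1+\norm\Theta$ by at most $1+C\gamma_n$. This gives (i).

For (ii) let $q\ge2$ be an integer and $V(\theta)=\max\{\norm\theta-R,0\}$. Then
$\ip{\nabla(V^{2q})}{\nabla f}\ge2q\mu V^{2q}$ and
$\norm{\nabla^2(V^{2q})}\le CV^{2q-2}$. By Taylor's formula and Young's
inequality, $x_n=\E[V(\Theta_n)^{2q}]$ satisfies for large $n$ that
\[
\begin{split}
x_n&\le(1-2q\mu\gamma_n+C\gamma_n^2)x_{n-1}
+C\gamma_n^2\,\E[V(\Theta_{n-1})^{2q-2}]+C\gamma_n^{2q}\\
&\le(1-q\mu\gamma_n)x_{n-1}+C\gamma_n^{q+1}.
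\end{split}
\]
Let $a=\min\{\nu,\gamma\mu/2\}$. For large $n$ we have $\gamma_n^q\le Cn^{-aq}$
and $(1-q\mu\gamma_n)(n-1)^{-aq}\le(1-q\mu\gamma_n/4)n^{-aq}$. Induction gives
$x_n=O(n^{-aq})$. Since $q$ is arbitrary, (ii) follows.

If $\nu=1$, then $t_n=\gamma\ln n+O(1)$, and so
$S_n\asymp n^{-2\gamma\lambda}\sum_{k\le n}k^{2\gamma\lambda-2}$. If $\nu<1$, the
terms with $k\le n/2$ contribute $O(n\exp(-cn^{1-\nu}))$ to $S_n$. For the other
terms we have $\gamma_k\asymp n^{-\nu}$, and the Riemann sums
$\sum_{n/2<k\le n}\gamma_ke^{-2\lambda(t_n-t_k)}$ converge to $1/(2\lambda)$.
This proves (iii).
\end{proof}

\subsection{On the SGD process as a randomly perturbed flow}\label{sub:blocks}

In this subsection we assume $\nu\le1$. Let
\[
n_j=\min\{n\in\N\colon t_n\ge j\},\qquad\sigma_j=(\gamma_{n_j})^{1/2}.
\]
We call the set of times $n_j\le k\le n_{j+1}$ \emph{block $j$}. We consider only
$j\ge j_0$, where $j_0$ is a large constant which we enlarge finitely often. In
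block $j$ we then have $\gamma_k\asymp\sigma_j^2$, $L\gamma_k\le1/2$, and
$t_{n_{j+1}}-t_{n_j}=1+O(\sigma_j^2)\le2$. Moreover,
\begin{equation}\label{eq:sigma}
\sigma_j\asymp e^{-j/(2\gamma)}\quad\text{if }\nu=1,\qquad
\sigma_j\asymp j^{-\nu/(2-2\nu)}\quad\text{if }\nu<1.
\end{equation}

\subsubsection{A Gaussian approximation on one block}

\begin{lemma}\label{lem:block}
Assume Setting~\ref{setting} and $\nu\le1$. There are continuous maps $\Gamma_j$
from $\R^d$ to the positive definite matrices with the following properties,
uniformly in $j\ge j_0$ and $\norm x\le R+4$. The norms of $\Gamma_j(x)$ and
$\Gamma_j(x)^{-1}$ and the Lipschitz constant of $\Gamma_j$ on this ball are
bounded, and conditionally on $\Theta_{n_j}=x$
\begin{enumerate}[(i)]
\item for every $q\ge2$ we have
$\E[\max_{n_j\le k\le n_{j+1}}\norm{\Theta_k-\varphi_{t_k-t_{n_j}}(x)}^q]
\le C\sigma_j^q$, and
\item for every smooth compactly supported $\psi\colon\R^d\to\R$ we have
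\[
\Big|\E\Big[\psi\Big(\frac{\Theta_{n_{j+1}}-\Phi(x)}{\sigma_j}\Big)\Big]
-\int\psi\,\mathrm d\mathcal N(0,\Gamma_j(x))\Big|\le C\sigma_j\norm\psi_{C^3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Sums over $k$ run over $n_j<k\le n_{j+1}$. Let $y_k=\varphi_{t_k-t_{n_j}}(x)$,
$Y_k=\Theta_k-y_k$, and $N_k(\theta)=G(\theta,X_k)-\nabla f(\theta)$. The points
$y_k$ are bounded, and
\begin{equation}\label{eq:Y}
Y_k=Y_{k-1}-\gamma_k\big(\nabla f(\Theta_{k-1})-\nabla f(y_{k-1})\big)
-\gamma_kN_k(\Theta_{k-1})+O(\gamma_k^2).
\end{equation}
By Lemma~\ref{lem:apriori}(i) and the Burkholder--Davis--Gundy inequality, the
largest partial sum of $\sum_k\gamma_kN_k(\Theta_{k-1})$ has $L^q$-norm at most
$C(\sum_k\gamma_k^2)^{1/2}\le C\sigma_j$. Gronwall's inequality gives (i).

Let $J_k=(I-\gamma_{n_{j+1}}\nabla^2f(y_{n_{j+1}-1}))\cdots
(I-\gamma_{k+1}\nabla^2f(y_k))$ and
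\[
\Gamma_j(x)=\sigma_j^{-2}\sum_k\gamma_k^2J_k\Sigma(y_{k-1})J_k^\top.
\]
The matrices $J_k$ and $J_k^{-1}$ are bounded, and $J_k$ and $y_k$ are uniformly
Lipschitz in $x$ on the ball. By (A2), $\Sigma$ is locally Lipschitz and positive
definite. Since $\sum_k\gamma_k^2\asymp\sigma_j^2$, the map $\Gamma_j$ has the
stated bounds.

The gradient difference in \eqref{eq:Y} equals
$\nabla^2f(y_{k-1})Y_{k-1}+O(\norm{Y_{k-1}}^2)$. The martingale differences
$N_k(\Theta_{k-1})-N_k(y_{k-1})$ have $L^2$-norm $O(\sigma_j)$ by (A2) and (i).
Solving the linear recursion and using $y_{n_{j+1}}=\Phi(x)+O(\sigma_j^2)$, we get
\[
\E\Big\Vert\Theta_{n_{j+1}}-\Phi(x)+\sum_k\gamma_kJ_kN_k(y_{k-1})\Big\Vert
\le C\sigma_j^2.
\]
The vectors $-\sigma_j^{-1}\gamma_kJ_kN_k(y_{k-1})$ are independent and centered,
and their covariances sum to $\Gamma_j(x)$. Following Lindeberg, replace them one
at a time by Gaussian vectors with the same covariances. By Taylor's formula this
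changes the expectation of $\psi$ by at most
$C\norm\psi_{C^3}\sum_k(\gamma_k/\sigma_j)^3\le C\sigma_j\norm\psi_{C^3}$.
This proves (ii).
\end{proof}

\subsubsection{A comparison with product measures}

Fix a smooth probability density $\rho$ which is supported in the unit ball and
satisfies $\rho(0)>0$. Write
$\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$. On an extension of the
probability space let $\zeta_j$, $j\in\N$, be i.i.d.\ with density $\rho$ and
independent of $\Theta_0$ and $(X_n)_{n\in\N}$. Put
\[
\eta=\tfrac1{d+4},\qquad\hT_j=\Theta_{n_j}+\sigma_j^{1+\eta}\zeta_j,\qquad
\cG_j=\sigma(\Theta_0,X_1,\dots,X_{n_j},\zeta_1,\dots,\zeta_j).
\]
The $\zeta_j$ do not enter the SGD recursion. Let
$B_j=(\Gamma_j*\rho_{\sigma_j})^{1/2}$. On $\B$ the map $B_j$, its derivative, and
$B_j^{-1}$ are bounded uniformly in $j$, and $B_j^2=\Gamma_j+O(\sigma_j)$. Define
maps $g_j^\xi$, $\xi\in\R^d$, and random vectors $Z_j$ by
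\begin{equation}
g_j^\xi(x)=\Phi(x)+\sigma_jB_j(x)\xi,\qquad\hT_{j+1}=g_j^{Z_j}(\hT_j).
\end{equation}
Let $\varrho_j=\sigma_j^{-\eta/(2d)}$. Then
\begin{equation}\label{eq:size}
\norm{g_j^\xi-\Phi}_{C^1(\B)}\le C\sigma_j^{1/2}
\qquad(\norm\xi\le\varrho_j).
\end{equation}
We call block $j\ge j_0$ \emph{good} if
\begin{equation}\label{eq:good}
\hT_j\in\B_0,\qquad\norm{Z_j}\le\varrho_j,\qquad
\max_{n_j\le k\le n_{j+1}}\norm{\Theta_k-\varphi_{t_k-t_{n_j}}(\hT_j)}
\le\sigma_j^{1/2},
\end{equation}
and \emph{bad} otherwise. This event belongs to $\cG_{j+1}$. By convention, block
$j_0-1$ is bad.

\begin{prop}\label{prop:compare}
Assume Setting~\ref{setting} and $\nu\le1$. Then
\begin{enumerate}[(i)]
\item for every $q$ we have $\P(\text{block $j$ is bad})=O(\sigma_j^q)$, and
\item there are deterministic measures $\mathfrak m_j^\pm$ on
$\{\norm\xi\le\varrho_j\}$ of total mass $\exp(O(\sigma_j^{\eta/2}))$ such that for
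$j_0\le i\le m$, on the event $\{\hT_i\in\B\}$, the probability
\[
\P\big(\hT_m\notin U\text{ and }\norm{Z_j}\le\varrho_j\text{ for all }i\le j<m
\,\big|\,\cG_i\big)
\]
lies between the two numbers
\[
\int\one_{\B\setminus U}\big((g_{m-1}^{\xi_{m-1}}\circ\dots\circ g_i^{\xi_i})
(\hT_i)\big)\prod_{j=i}^{m-1}\mathfrak m_j^\pm(\mathrm d\xi_j).
\]
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
By Lemma~\ref{lem:apriori}(ii), the first condition in \eqref{eq:good} fails with
probability $O(\sigma_j^q)$. On $\{\hT_j\in\B\}$, Lemma~\ref{lem:block}(i) bounds
all conditional moments of $Z_j$ and of $\sigma_j^{-1}$ times the maximum in
\eqref{eq:good}. Markov's inequality gives (i).

For (ii) we condition on $\cG_j$, assume $\hT_j\in\B$, and write
$x=\Theta_{n_j}$. Let
$\varepsilon=\sigma_{j+1}^{1+\eta}/\sigma_j\asymp\sigma_j^\eta$. The vector
$\sigma_j^{-1}(\hT_{j+1}-\Phi(x))$ has the conditional density
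\[
y\mapsto\E\big[\rho_\varepsilon\big(y-\sigma_j^{-1}(\Theta_{n_{j+1}}-\Phi(x))
\big)\,\big|\,\cG_j\big].
\]
By Lemma~\ref{lem:block}(ii), this function differs from the density of
$\mathcal N(0,\Gamma_j(x))$ by at most
$C(\sigma_j\varepsilon^{-d-3}+\varepsilon)\le C\sigma_j^\eta$, uniformly in $y$.
Replacing $\Phi(x)$ by $\Phi(\hT_j)$ shifts the density by $O(\sigma_j^\eta)$.
Moreover, $B_j(\hT_j)^2=\Gamma_j(x)+O(\sigma_j)$. Gaussian densities whose
covariances and inverse covariances are bounded depend Lipschitz continuously, in
the supremum norm, on mean and covariance. Hence there is a constant $C_0$ such
that the conditional density of $Z_j$ differs from the standard normal density
$\mathfrak n$ by at most $C_0\sigma_j^\eta$ everywhere. Put
\[
\mathfrak m_j^\pm(\mathrm d\xi)=\max\{\mathfrak n(\xi)\pm C_0\sigma_j^\eta,0\}\,
\one_{\{\norm\xi\le\varrho_j\}}\,\mathrm d\xi.
\]
Since $\sigma_j^\eta\varrho_j^d=\sigma_j^{\eta/2}$, these measures have mass
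$1+O(\sigma_j^{\eta/2})$. On $\{\hT_j\in\B\}$, the conditional law of $Z_j$,
restricted to $\{\norm\xi\le\varrho_j\}$, lies between $\mathfrak m_j^-$ and
$\mathfrak m_j^+$. By \eqref{eq:size}, the conditions $\hT_j\in\B$ and
$\norm{Z_j}\le\varrho_j$ imply $\hT_{j+1}\in\B$. Conditioning successively on
$\cG_{m-1},\dots,\cG_i$ proves (ii).
\end{proof}

\subsection{On the volume of slowly converging initial values}

This subsection is deterministic. Its goal is Proposition~\ref{prop:volume},
which gives the volume of $E_m(g)$ for every small perturbation $g$.

\subsubsection{The graph transform near one saddle point}

Fix $z\in\cS$ and let $u$ be the number of negative eigenvalues of
$\nabla^2f(z)$. By the unstable manifold theorem there are $C^2$ coordinates
$(v,w)\in\R^u\times\R^{d-u}$, centered at $z$, in which the local unstable
manifold is $\{w=0\}$ and
\[
\Phi(v,w)=\big(A_+v+P(v,w),\ A_-w+Q(v,w)\big).
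\]
Here $P$ and $Q$ are $C^2$ and vanish at $0$ together with their derivatives,
$Q(v,0)=0$, $\det A_+=e^{\kappa(z)}$, and $\norm{A_+^{-1}},\norm{A_-}\le\beta$ for
some $\beta\in(0,1)$. If $u=d$, the coordinate $w$ is absent. We identify points
with their coordinates and use the norm $\max\{\norm v,\norm w\}$.

Let $\epsilon=(1-\beta)/4$. Choose $s>0$ so small that the box
$\{\norm v,\norm w\le s\}$ lies in $\B_0\setminus U$, that its image under $\Phi$
lies in the coordinate patch, and that $\norm{P'},\norm{Q'}\le\epsilon/2$ on it.
For a perturbation of small size, $g_j$ has the same form on the box, with maps
$P_j,Q_j$ at $C^1$-distance at most $C\delta_j$ from $P,Q$. In particular,
\begin{equation}\label{eq:PQ}
\norm{P_j'},\norm{Q_j'}\le\epsilon,\qquad\norm{P_j},\norm{Q_j}\le\epsilon s.
\end{equation}
Let $\D$, $\D_0$, $\D_1$ be the closed balls around $0$ in $\R^u$ with radii $s$,
$s/(4\norm{A_+})$, and $\beta(1+\epsilon)s<s$. Let
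$\mathcal A=\{v\in\R^u\colon s/(4\norm{A_+})\le\norm v\le s/2\}$.

\begin{lemma}\label{lem:graph}
Assume Setting~\ref{setting}, let $g$ be a perturbation of sufficiently small
size, and let $h_0\in C^1(\D,\R^{d-u})$ satisfy $\norm{h_0}_\infty\le s$ and
$\norm{h_0'}_\infty\le1$. Then there are $h_j\in C^1(\D,\R^{d-u})$ and injective
$C^1$ maps $H_j\colon\D\to\D$, $j\in\N_0$, such that
\begin{enumerate}[(i)]
\item $g_{j-1}\circ\dots\circ g_0$ maps $(H_j(v),h_0(H_j(v)))$ to the point
$(v,h_j(v))$ of the box,
\item $\norm{h_{j+1}}_\infty\le(\beta+\epsilon)\norm{h_j}_\infty+C\delta_j$ and
$\sup_j\norm{h_j}_{C^1}\le C(\norm{h_0}_{C^1}+\sup_j\delta_j)$,
\item $|\det H_j'|=\exp(-\kappa(z)j+O(1+\Delta_j))$ uniformly on $\D$, and
\item the sets $H_j(\D\setminus\D_1)$, $j\in\N_0$, are pairwise disjoint, and
$\D_0\subseteq H_m(\D)\cup\bigcup_{j\le m}H_j(\mathcal A)$ for all $m$.
\end{enumerate}
\end{lemma}

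\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Suppose that $\norm{h_j}_\infty\le s$ and $\norm{h_j'}_\infty\le1$, and put
$T_j(v)=A_+v+P_j(v,h_j(v))$. For $\bar v\in\D$ the map
$v\mapsto A_+^{-1}(\bar v-P_j(v,h_j(v)))$ is a contraction of $\D$ into $\D_1$ by
\eqref{eq:PQ}. Its fixed point $I_j(\bar v)$ is the only solution in $\D$ of
$T_j(v)=\bar v$. The map $I_j\colon\D\to\D_1$ is injective and $C^1$, with
$\norm{I_j'}\le\beta/(1-\beta\epsilon)<1$. Define
\[
h_{j+1}=\big(A_-h_j+Q_j(\cdot,h_j(\cdot))\big)\circ I_j,\qquad
H_j=I_0\circ\dots\circ I_{j-1}.
\]
By \eqref{eq:PQ}, $h_{j+1}$ obeys the same two bounds as $h_j$. This completes
the construction and gives (i).

Since $Q(v,0)=0$, we have $\norm{Q_j(v,w)}\le\epsilon\norm w+C\delta_j$ and
$\norm{\partial_vQ_j(v,w)}\le C(\norm w+\delta_j)$. This gives the first
inequality in (ii), as well as
\[
\norm{h_{j+1}'}_\infty\le(\beta+\epsilon)\norm{h_j'}_\infty
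+C(\norm{h_j}_\infty+\delta_j).
\]
As $\beta+\epsilon<1$, the second inequality in (ii) follows, and so does
$\sum_{i\le j}\norm{h_i}_\infty\le C(1+\Delta_j)$.

For (iii) let $v_j\in\D$ and $v_i=I_i(v_{i+1})$ for $i<j$. The fixed point
equation gives
\[
\norm{v_i}\le\tfrac{\beta}{1-\beta\epsilon}\norm{v_{i+1}}
+C(\norm{h_i}_\infty+\delta_i),
\]
and therefore $\sum_{i\le j}\norm{v_i}\le C(1+\Delta_j)$. The matrix
$A_+^{-1}T_i'(v_i)$ differs from the identity by at most
$\min\{\epsilon,C(\norm{v_i}+\norm{h_i}_\infty+\delta_i)\}$. Summing the
logarithms of the determinants over $i<j$ proves (iii).

For $i>j$ we have $H_i(\D)\subseteq H_j(\D_1)$, and $H_j$ is injective. This
gives the disjointness in (iv). Finally let $v_0\in\D_0$ and put
$v_{i+1}=T_i(v_i)$ as long as $v_i\in\D_0$. Each such step gives
$\norm{v_{i+1}}\le s/4+\epsilon s\le s/2$ and $v_0=H_{i+1}(v_{i+1})$. Either the
sequence is defined up to index $m$, or it reaches $\mathcal A$ earlier. This
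proves the inclusion in (iv).
\end{proof}

\subsubsection{Volume estimates along chains of saddle points}

We use the inclination lemma in the following form (\cite{Palis};
\cite[Proposition~6.2.23]{KH}), after decreasing $s$ if necessary. \emph{If a
$u$-dimensional $C^1$ disc meets $W^s(z)$ transversally at an interior point $x$,
then for every $\varepsilon>0$ and all large $M$ its image under $\Phi^M$ contains
the graph of a function on $\{\norm v\le2s\}$ of $C^1$-norm less than
$\varepsilon$, and this graph passes through $\Phi^M(x)$.}

\begin{prop}\label{prop:volume}
Assume Setting~\ref{setting} and {\rm(A3)}. If $\cS\ne\emptyset$, let
$b(m)=e^{-\kappa m}(1+m)^{\ell-1}$. Then for all perturbations $g$ of
sufficiently small size and all $m\in\N_0$ we have
\begin{equation}\label{eq:volume}
e^{-C(1+\Delta_m)}\,b(m)\le\Leb(E_m(g)\cap\B_0)\le e^{C(1+\Delta_m)}\,b(m).
\end{equation}
If $\cS=\emptyset$, then $E_m(g)\cap\B_0=\emptyset$ for all such $g$ and all
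$m\ge C$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
We write $a\lesssim a'$ for $a\le e^{C(1+\Delta_m)}a'$. Continuity and the
invariance of $U$ give the following fact.
\begin{itemize}
\item[$(*)$] Let $x$ be an interior point of $\B$ whose orbit converges to a
local minimum. Then there are a neighborhood of $x$ and $M\in\N$ such that this
neighborhood is disjoint from $E_m(g)$ for all $m\ge M$ and all $g$ of small size.
\end{itemize}
By compactness this settles the case $\cS=\emptyset$.

For $z\in\cS$ let $e_z(m)=e^{-\kappa(z)m}$. With $*$ denoting convolution on
$\N_0$, define
\begin{equation}\label{eq:bz}
b_z=e_z+\sum_{z'\in\cS,\ z\succ z'}e_z*b_{z'}.
\end{equation}
This recursion terminates because $z\succ z'$ implies $f(z)>f(z')$. Thus $b_z$ is
the sum of $e_{z_1}*\dots*e_{z_k}$ over all chains of saddle points with $z_1=z$.
Such a convolution has the order $e^{-am}(1+m)^{l-1}$, where $a$ is the least of
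the numbers $\kappa(z_i)$ and $l$ is its multiplicity. Hence
$\sum_{z\in\cS}b_z(m)\asymp b(m)$ and $b_z(m+1)\asymp b_z(m)$.

\smallskip\noindent\emph{Claim.} Let $z\in\cS$, let $O\subseteq\R^k$ be open, and
let $\psi_*$ be a $C^1$ map from $O$ to the interior of $\B$. Suppose that
$\psi_*(y_*)\in W^s(z)$ and that $\psi_*$ is transversal to $W^s(z)$ at $y_*$.
Then for every sufficiently small ball $V$ centered at $y_*$ there are
$\delta,C>0$ such that
\begin{equation}\label{eq:claim}
b_z(m)\lesssim\Leb\{y\in V\colon\psi(y)\in E_m(g)\}\lesssim b_z(m)
\end{equation}
for all $m$, all $g$ of size at most $\delta$, and all $\psi$ with
$\norm{\psi-\psi_*}_{C^1(O)}\le\delta$.

\smallskip
The claim implies \eqref{eq:volume}. Take $\psi=\psi_*$ to be the identity on the
interior of $\B$. For the upper bound, cover $\B_0$ by finitely many
neighborhoods from the claim and from $(*)$. For the lower bound, take $y_*=z$
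for each $z\in\cS$.

We prove the claim by induction on $f(z)$. So assume it for all saddle points
$z'$ with $z\succ z'$, and use the coordinates at $z$.

\smallskip\noindent\emph{Step 1: graphs close to the unstable manifold.}
Let $Y_m=\{v\in\D\colon(v,h_0(v))\in E_m(g)\}$. We show that there is
$\varepsilon_0>0$ such that
\begin{equation}\label{eq:step1}
\Leb(Y_m\cap\D_0)\lesssim b_z(m)\lesssim\Leb(Y_m)
\end{equation}
whenever $\norm{h_0}_{C^1}$ and the size of $g$ are at most $\varepsilon_0$.

For $j\le m$ let
$Y_{j,m}=\{v\in\D\colon(v,h_j(v))\in E_{m-j}((g_{j+i})_{i\in\N_0})\}$. By
Lemma~\ref{lem:graph}(i), $H_j(v)\in Y_m$ if and only if $v\in Y_{j,m}$.
Lemma~\ref{lem:graph}(iii) therefore gives, for Borel sets $V\subseteq\D$,
\begin{equation}\label{eq:change}
e_z(j)\Leb(Y_{j,m}\cap V)\lesssim\Leb(Y_m\cap H_j(V))
\lesssim e_z(j)\Leb(Y_{j,m}\cap V).
\end{equation}
The map $v\mapsto(v,0)$ on the interior of $\D$ parametrizes an open piece of
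$W^u(z)$. By (A3) it is transversal to all stable manifolds. For $v\ne0$ the
orbit of $(v,0)$ converges to a critical point $z'$ with $z\succ z'$. By
Lemma~\ref{lem:graph}(ii), all maps $v\mapsto(v,h_j(v))$ are within
$C\varepsilon_0$ of this map in $C^1$.

Cover the compact set $\mathcal A$ by finitely many balls to which either $(*)$
or the induction hypothesis applies. For small $\varepsilon_0$ and some fixed $M$
we obtain
\[
\Leb(Y_{j,m}\cap\mathcal A)\lesssim\one_{\{m-j\le M\}}
+\sum_{z'\in\cS,\ z\succ z'}b_{z'}(m-j).
\]
Together with \eqref{eq:bz}, \eqref{eq:change}, and the inclusion in
Lemma~\ref{lem:graph}(iv), this proves the first inequality in \eqref{eq:step1}.

Since the box does not meet $U$, we have $Y_{m,m}=\D$. Hence
$e_z(m)\lesssim\Leb(Y_m)$ by \eqref{eq:change}. Now let $z'\in\cS$ with
$z\succ z'$. A flow line from $z$ to $z'$ passes through a point $(v_*,0)$ with
$v_*$ in the interior of $\D\setminus\D_1$. The induction hypothesis gives a ball
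$V\subseteq\D\setminus\D_1$ around $v_*$ with
$b_{z'}(m-j)\lesssim\Leb(Y_{j,m}\cap V)$. The sets $H_j(V)$ are disjoint, so
summing \eqref{eq:change} over $j\le m$ yields
$(e_z*b_{z'})(m)\lesssim\Leb(Y_m)$. Since \eqref{eq:bz} has finitely many terms,
\eqref{eq:step1} is proved.

\smallskip\noindent\emph{Step 2: general transversal maps.}
Choose orthogonal coordinates $y=(y',y'')\in\R^u\times\R^{k-u}$, centered at
$y_*$, such that the range of $\partial_{y'}\psi_*(0)$ is a complement of the
tangent space of $W^s(z)$. Let $V'\subseteq\R^u$ be a small ball around $0$, so
that $\psi_*(\cdot,0)$ embeds $V'$. By the inclination lemma there are $M\in\N$
and a compact neighborhood $V'_1\subseteq V'$ of $0$ which
$\Phi^M\circ\psi_*(\cdot,0)$ maps diffeomorphically onto a graph over
$\{\norm v\le2s\}$ of $C^1$-norm less than $\varepsilon_0/2$. We take $M$ so large
that the image of $0$ lies over the interior of $\D_0$.

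Let $\Lambda_*$ be the $v$-component of this map on $V_1'$, and let $\Lambda$ be
the $v$-component of
\begin{equation}\label{eq:slice}
g_{M-1}\circ\dots\circ g_0\circ\psi(\cdot,y'').
\end{equation}
If $\delta$ and $\norm{y''}$ are small, then $\Lambda\circ\Lambda_*^{-1}$ is
$C^1$-close to the identity on the ball $\{\norm v\le2s\}$. It is therefore
injective, and its image contains $\D$. So the map \eqref{eq:slice} sends
$\Lambda^{-1}(\D)$ onto a graph over $\D$ of $C^1$-norm at most $\varepsilon_0$,
and $c\le|\det\Lambda'|\le C$. Moreover, $\Lambda^{-1}(\D_0)$ contains a
neighborhood of $0$ which does not depend on $y''$, $\psi$, or $g$.

For $m\ge M$ apply \eqref{eq:step1} to each of these graphs, with the
perturbation $(g_{M+i})_{i\in\N_0}$ and the time $m-M$, and integrate over $y''$.
This gives the upper bound in \eqref{eq:claim} on some neighborhood of $y_*$. It
gives the lower bound on every neighborhood of $y_*$, because $V'$ and the range
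of $y''$ can be chosen as small as we like. For $m<M$ the upper bound is trivial,
and the lower bound follows from $E_m(g)\supseteq E_M(g)$. This proves the claim.
\end{proof}

\section{Upper error estimates for the SGD process}\label{sec:upper}

We estimate the error near a local minimum (Subsection~\ref{sub:upmin}) and the
probability of not being near one (Subsection~\ref{sub:upsaddle}), and then
combine the two (Subsection~\ref{sub:upall}).

\subsection{Upper estimates near a local minimum}\label{sub:upmin}

\begin{lemma}\label{lem:upmin}
Assume Setting~\ref{setting} and $\nu\le1$, let $p>0$, $\vartheta\in\cM$,
$k\in\N$, and let $T=\inf\{l\ge k\colon\norm{\Theta_l-\vartheta}>r_0\}$. Then for
$n\ge k$ and $\norm y\le r_0$ we have
\[
\E\big[\norm{\Theta_n-\vartheta}^p\one_{\{T\ge n\}}\,\big|\,
\Theta_k=\vartheta+y\big]
\le C\big(\norm y^2e^{-2\lambda(t_n-t_k)}+S_n\big)^{p/2},
\]
where $C$ does not depend on $k$, $n$, or $y$.
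\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upmin}]
Translate $\vartheta$ to $0$ and condition on $\Theta_k=y$. Let $A=4K/\lambda$ and
$W(\theta)=\norm\theta^2+A\norm\theta^3$. For $\norm\theta\le r_0$,
\eqref{eq:local} gives
\[
\ip{\nabla W(\theta)}{\nabla f(\theta)}
\ge2\lambda\norm\theta^2-2K\norm\theta^3+\tfrac52A\lambda\norm\theta^3
=2\lambda W(\theta).
\]
For $q\in\N$ we have
$\norm{\nabla^2(W^q)(\theta)}\le C(\norm\theta^{2q-2}+\norm\theta^{3q-2})$ on
$\R^d$. The event $\{T\ge n\}$ is determined at time $n-1$. By Taylor's formula
and (A2), the numbers $x_n^{(q)}=\E[W(\Theta_n)^q\one_{\{T\ge n\}}]$ satisfy for
$n>k$ that
\[
x_n^{(q)}\le e^{-2q\lambda\gamma_n}x_{n-1}^{(q)}
+C\big(\gamma_n^2x_{n-1}^{(q-1)}+\gamma_n^{2q}\big),\qquad x_{n-1}^{(0)}\le1.
\]
The numbers $a_n=\norm y^2e^{-2\lambda(t_n-t_k)}+S_n$ satisfy
$a_n=e^{-2\lambda\gamma_n}a_{n-1}+\gamma_n^2$, and hence
\[
a_n^q\ge e^{-2q\lambda\gamma_n}a_{n-1}^q
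+c\big(\gamma_n^2a_{n-1}^{q-1}+\gamma_n^{2q}\big).
\]
Induction on $q$, and for fixed $q$ on $n$, gives $x_n^{(q)}\le C_qa_n^q$.
Jensen's inequality with $2q\ge p$ finishes the proof.
\end{proof}

\subsection{Upper estimates for the delay at saddle points}\label{sub:upsaddle}

We call block $j$ \emph{calm} if it is good and $\hT_j\in U$. Let $\mathfrak p_j$
be the probability that block $j$ is not calm. If block $j$ is calm and
$\hT_j\in U_\vartheta$, then \eqref{eq:size} and \eqref{eq:good} show that
\begin{equation}\label{eq:calm}
\hT_{j+1}\in U_\vartheta\qquad\text{and}\qquad
\norm{\Theta_k-\vartheta}\le2r\quad(n_j\le k\le n_{j+1}).
\end{equation}

\begin{lemma}\label{lem:upsaddle}
Assume Setting~\ref{setting}, {\rm(A3)}, and $\nu\le1$. If $\nu=1$ and
$\cS\ne\emptyset$, then $\mathfrak p_m\le Cb(m)$. Otherwise
$\mathfrak p_m=O(\sigma_m^q)$ for every $q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upsaddle}]
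Suppose first that $\cS\ne\emptyset$. For $j_0\le i\le m$ let $\mathcal E_{i,m}$
be the event that block $i-1$ is bad, the blocks $i,\dots,m$ are good, and
$\hT_m\notin U$. Then
\[
\mathfrak p_m\le\P(\text{block $m$ is bad})+\sum_{i=j_0}^m\P(\mathcal E_{i,m}).
\]
Let $i<m$. The event that block $i-1$ is bad belongs to $\cG_i$. Given $\cG_i$,
the vector $\hT_{i+1}$ has a density bounded by $C\sigma_i^{-2d}$, because of the
summand $\sigma_{i+1}^{1+\eta}\zeta_{i+1}$. On $\mathcal E_{i,m}$ we have
$\hT_{i+1}\in\B_0$. Apply Proposition~\ref{prop:compare}(ii) from time $i+1$ and
integrate first over $\hT_{i+1}$, with the $\xi_j$ fixed. By \eqref{eq:size} and
Proposition~\ref{prop:volume},
\[
\P(\mathcal E_{i,m})\le C\,\P(\text{block $i-1$ is bad})\,\sigma_i^{-2d}
\exp\Big(C\sum_{j=i}^m\sigma_j^{\eta/2}\Big)\,b(m-i).
\]
This is trivially true for $i=m$ as well. By Proposition~\ref{prop:compare}(i),
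for every $q$,
\begin{equation}\label{eq:pm}
\mathfrak p_m\le C_q\sum_{i=j_0}^m\sigma_i^q
\exp\Big(C\sum_{j=i}^m\sigma_j^{\eta/2}\Big)\,b(m-i).
\end{equation}
We now use \eqref{eq:sigma}. If $\nu=1$, the exponential factor is bounded and
$b(m-i)\le e^{\kappa i}b(m)$. Any $q>2\gamma\kappa$ then gives
$\mathfrak p_m\le Cb(m)$. If $\nu<1$, the product of the last two factors in
\eqref{eq:pm} is at most $Ce^{-\kappa(m-i)/2}$, because $\sigma_j\to0$. Since
$\sigma_i$ decays polynomially, the sum is $O(\sigma_m^q)$.

If $\cS=\emptyset$, the upper bound in \eqref{eq:volume}, and hence
\eqref{eq:pm}, holds with $b(m)=e^{-am}$ for every $a>0$. Taking $a$ large
finishes the proof.
\end{proof}

\subsection{Composition of the upper estimates}\label{sub:upall}

\begin{prop}\label{prop:upper}
Assume Setting~\ref{setting}, {\rm(A3)}, and $\nu\le1$. Let $p>0$, and let
$\iota=1$ if $\kappa=p\lambda$ and $\iota=0$ otherwise. Then $\Theta_n$ converges
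almost surely to an $\cM$-valued random variable $\Theta_\infty$, and for large
$n$
\[
\E[\norm{\Theta_n-\Theta_\infty}^p]\le C\big(s_n^p+\pi_n(\ln n)^\iota\big).
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By Lemma~\ref{lem:upsaddle} we have $\sum_j\mathfrak p_j<\infty$. So almost surely
all late blocks are calm, and by \eqref{eq:calm} the process eventually stays
within $2r$ of one local minimum. For a large exponent the bound in
Lemma~\ref{lem:upmin} is summable in $n$. Hence, for all $k$ and $\vartheta$, we
have $\Theta_n\to\vartheta$ almost surely on $\{T=\infty\}$. This proves the
convergence.

Let $n$ lie in block $m$. By Lemma~\ref{lem:apriori}(ii) and
Lemma~\ref{lem:upsaddle}, the event that some block $j\ge m$ is not calm
contributes at most
\[
C\sum_{j\ge m}\mathfrak p_j+O(n^{-q})=O(\pi_n+n^{-q})
\]
to the expectation, for every $q$. Here we used that $m=\gamma\ln n+O(1)$, and
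thus $b(m)\asymp\pi_n$, if $\nu=1$ and $\cS\ne\emptyset$.

On the complementary event let $i-1\in\{j_0-1,\dots,m-1\}$ be the last block that
is not calm. From time $n_i$ on the process stays within $2r$ of $\Theta_\infty$.
The event that block $i-1$ is not calm belongs to $\cG_i$. We condition on
$\cG_i$, apply Lemma~\ref{lem:upmin} with $k=n_i$, and sum over $i$ and
$\vartheta$. This bounds the remaining contribution by
\[
C\sum_{i=j_0}^m\mathfrak p_{i-1}\big(e^{-p\lambda(m-i)}+S_n^{p/2}\big)
\le Cs_n^p+C\sum_{i=j_0}^m\mathfrak p_{i-1}e^{-p\lambda(m-i)}.
\]
If $\nu<1$, the last sum is $O(n^{-q})$ for every $q$. If $\nu=1$, it is
$O(b(m))$ for $\kappa<p\lambda$, it is $O(m\,b(m))$ for $\kappa=p\lambda$, and it
is $O(e^{-p\lambda m})=O(s_n^p)$ for $p\lambda<\kappa\le\infty$.
\end{proof}

\section{Lower error estimates for the SGD process}\label{sec:lower}

We show that the terms $s_n$ and $\pi_n$ are both present
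(Subsections~\ref{sub:lowmin} and~\ref{sub:lowsaddle}). We then treat the
objective function, very fast decaying learning rates, and the role of (A3).
Subsection~\ref{sub:main} collects the results.

\subsection{Errors due to the local minima}\label{sub:lowmin}

\begin{lemma}\label{lem:lowmin}
Assume Setting~\ref{setting}, {\rm(A4)}, and $\nu\le1$. Then
$\P(\dist(\Theta_n,\cM)\ge cs_n)\ge c$ for large $n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lowmin}]
Choose $\vartheta\in\cM$ and a unit vector $e$ with
$\nabla^2f(\vartheta)e=\lambda e$, and translate $\vartheta$ to $0$. Let
$A=4K/\lambda$ and $V(\theta)=\ip e\theta^2-A\norm\theta^3$. By \eqref{eq:K} and
\eqref{eq:local}, for $\norm\theta\le r_0$,
\[
\ip{\nabla V(\theta)}{\nabla f(\theta)}
\le2\lambda\ip e\theta^2+2K\norm\theta^3-\tfrac52A\lambda\norm\theta^3
=2\lambda V(\theta).
\]
The Hessian of $\norm\theta^3$ has norm $6\norm\theta$, so Taylor's formula gives
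\[
\E[V(\theta-\gamma_nG(\theta,X_n))]\ge(1-2\lambda\gamma_n)V(\theta)
+\gamma_n^2\big(\ip e{\Sigma(\theta)e}-C\norm\theta-C\gamma_n\big).
\]
The assertion does not involve $r_0$, so we may decrease $r_0$ in this proof. We
may thus assume that the last bracket is at least $2c_1>0$ for
$\norm\theta\le r_0$ and large $n$.

For large $k$ the open set $O=\{y\colon\norm y^2<S_k,\ V(y)>S_k/2\}$ is nonempty
and lies in the ball of radius $r_0$. Condition on $\Theta_k=y\in O$, let $T$ be
as in Lemma~\ref{lem:upmin}, and put $x_n=\E[V(\Theta_n)\one_{\{T>n\}}]$. Since
$S_ke^{-2\lambda(t_n-t_k)}\le S_n$, that lemma gives for $q\in\N$
\[
\E[V(\Theta_n)\one_{\{T=n\}}]
\le r_0^{2-2q}\,\E[\norm{\Theta_n}^{2q}\one_{\{T\ge n\}}]\le CS_n^q.
\]
For large $q$ this is $o(\gamma_n^2)$, and $C$ does not depend on $k$. We can
therefore fix $k$ so large that (A4) applies at time $k$ and that, for $n>k$, we
have $2\lambda\gamma_n\le1$ and
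\[
x_n\ge(1-2\lambda\gamma_n)x_{n-1}+c_1\gamma_n^2,\qquad
S_n\le(1-2\lambda\gamma_n)S_{n-1}+2\gamma_n^2.
\]
Induction gives $x_n\ge\frac12\min\{1,c_1\}S_n$. Thus
$Y=\norm{\Theta_n}^2\one_{\{T>n\}}$ satisfies $\E[Y]\ge cS_n$, while
$\E[Y^2]\le CS_n^2$ by Lemma~\ref{lem:upmin}. The Paley--Zygmund inequality yields
$\P(Y\ge cS_n)\ge c$, uniformly in $y\in O$. On $\{T>n\}$ we have
$\dist(\Theta_n,\cM)=\norm{\Theta_n}$. Since $\P(\Theta_k\in O)>0$ by (A4), the
assertion follows.
\end{proof}

\subsection{Errors due to the saddle points}\label{sub:lowsaddle}

\begin{prop}\label{prop:lowsaddle}
Assume Setting~\ref{setting}, {\rm(A3)}, {\rm(A4)}, $\nu=1$, and
$\cS\ne\emptyset$. Then $\P(\dist(\Theta_n,\cM)>r/2)\ge c\pi_n$ for large $n$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lowsaddle}]
With $\varepsilon=\sigma_{j_0}^{1+\eta}$, the vector $\hT_{j_0}$ has the
continuous density $x\mapsto\E[\rho_\varepsilon(x-\Theta_{n_{j_0}})]$. By (A4) and
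$\rho(0)>0$ this density is positive everywhere, and so it is bounded away from
zero on $\B_0$. Since $\nu=1$, the products of the masses of the measures
$\mathfrak m_j^-$ are bounded away from zero, and the right-hand sides of
\eqref{eq:size} are summable. Proposition~\ref{prop:compare}(ii), Fubini's
theorem, and the lower bound in \eqref{eq:volume} therefore give
\[
\P(\hT_{m+1}\notin U)\ge c\,b(m+1-j_0)\ge c\,b(m).
\]
Let $n$ lie in block $m$, with $m$ large. Suppose that this block is good and
that $\norm{\Theta_n-\vartheta}\le r/2$ for some $\vartheta\in\cM$. By
\eqref{eq:local} the flow does not increase the distance to $\vartheta$ in
$U_\vartheta$. So \eqref{eq:good} gives
$\norm{\hT_{m+1}-\vartheta}\le r/2+3\sigma_m^{1/2}<r$. Hence
\[
\P(\dist(\Theta_n,\cM)>r/2)\ge c\,b(m)-\P(\text{block $m$ is bad}).
\]
Proposition~\ref{prop:compare}(i) and $b(m)\asymp\pi_n$ finish the proof.
\end{proof}

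\subsection{Lower estimates for the objective function}

The difference $f(\Theta_n)-f(\Theta_\infty)$ can be negative. The next lemma
shows that this does not affect the order of its expectation.

\begin{lemma}\label{lem:objective}
Assume Setting~\ref{setting}, {\rm(A3)}, and $\nu\le1$. Then for every $q$
\[
c\,\E[\norm{\Theta_n-\Theta_\infty}^2]-O(n^{-q})
\le\E[f(\Theta_n)-f(\Theta_\infty)]
\le\tfrac L2\,\E[\norm{\Theta_n-\Theta_\infty}^2].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:objective}]
Since $\nabla f(\Theta_\infty)=0$, we have
$|f(\Theta_n)-f(\Theta_\infty)|\le\frac L2\norm{\Theta_n-\Theta_\infty}^2$. By
Lemma~\ref{lem:apriori}(ii) it thus suffices to prove
\begin{equation}\label{eq:gap}
f(\Theta_n)-f(\Theta_\infty)\ge c\norm{\Theta_n-\Theta_\infty}^2
\end{equation}
outside an event of probability $O(n^{-q})$. By \eqref{eq:local} we have
$f(\theta)-f(\vartheta)\ge\frac\lambda4\norm{\theta-\vartheta}^2$ within distance
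$r_0$ of $\vartheta\in\cM$. Let $n$ lie in block $m$, with $m$ large. If all
blocks $j\ge m$ are calm, then \eqref{eq:gap} holds. By
Lemma~\ref{lem:upsaddle} this settles the case $\nu<1$.

Let $\nu=1$. By Proposition~\ref{prop:compare}(i) we may assume that all blocks
$j\ge m$ are good. Let $j\ge m$ be the first index with $\hT_{j+1}\in U$, say
$\hT_{j+1}\in U_\vartheta$. Then $\Theta_\infty=\vartheta$. The backward flow over
a time of at most $2$ is $e^{2L}$-Lipschitz. So by \eqref{eq:good} the point
$\hT_j$ and all iterates in block $j$ are within $3re^{2L}\le r_0$ of $\vartheta$.
If $j=m$, this gives \eqref{eq:gap}. If $j>m$, then
$\norm{\hT_j-\vartheta}\ge r$. Since $f$ does not increase along the flow,
\eqref{eq:good} gives
\[
f(\Theta_n)\ge f(\hT_j)-C\sum_{i\ge m}\sigma_i^{1/2}
\ge f(\vartheta)+\tfrac18\lambda r^2.
\]
As $\Theta_n$ is bounded on a good block, \eqref{eq:gap} follows again.
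\end{proof}

\subsection{The case of very fast decaying learning rates}

\begin{lemma}\label{lem:veryfast}
Assume Setting~\ref{setting}, {\rm(A4)}, and $\nu>1$, and let $p>0$. Then
$\E[\dist(\Theta_n,\cM)^p]\asymp1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:veryfast}]
Since $\sup_nt_n<\infty$, Lemma~\ref{lem:apriori}(i) gives the upper bound. Let
$O$ be an open ball at distance at least $2$ from $\cM$. By the same lemma and
(A2), on $\{\Theta_k\in O\}$ we have
$\E[\norm{\Theta_n-\Theta_k}\,|\,\Theta_k]\le C\sum_{l>k}\gamma_l$ for $n\ge k$.
This is at most $1/2$ for a large fixed $k$. Markov's inequality and (A4) give
$\P(\dist(\Theta_n,\cM)\ge1)\ge\frac12\P(\Theta_k\in O)>0$ for all $n\ge k$.
\end{proof}

\subsection{On the transversality hypothesis}

Without (A3), a delay at one saddle point can force a further delay at the next
one. The following example shows that this changes the exponent.

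\begin{prop}\label{prop:example}
Let $\chi\colon\R\to[0,2]$ be smooth and nondecreasing with $\chi(1/3)=0$ and
$\chi(2/3)=2$. For $\theta=(v,w)\in\R^2$ let
\[
f(\theta)=\tfrac12(v^2+w^2)+e^{(1-v^2)/2}-\chi(v)\big(1-e^{-w^2/2}\big),\qquad
F(\theta,x)=f(\theta)-\ip\theta x.
\]
Let $X_1$ be standard normal in $\R^2$, let $\nu=1$, and let $\gamma>0$. Then
{\rm(A1)}, {\rm(A2)}, and {\rm(A4)} hold, and there is $\kappa'<\kappa$ such that
$\P(\dist(\Theta_n,\cM)>r/2)\ge cn^{-\gamma\kappa'}$ for large $n$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The derivative $\partial_vf$ is negative for $0<v<1$ and vanishes exactly for
$v\in\{-1,0,1\}$. The critical points are the minima $(-1,0)$ and
$(1,\pm\sqrt{2\ln2})$ and the saddle points $z=(0,0)$ and $z'=(1,0)$. All are
nondegenerate, and $\kappa=\kappa(z)=\sqrt e-1<1=\kappa(z')$. Since
$\nabla f(\theta)-\theta$ and $\nabla^2f$ are bounded, (A1), (A2), and (A4) hold.
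The segment $(0,1)\times\{0\}$ is a flow line from $z$ to $z'$.

The proof of Proposition~\ref{prop:lowsaddle} uses (A3) only through the lower
bound in \eqref{eq:volume}, and only for perturbations of small size with
$\delta_j\le Ce^{-j/(4\gamma)}$. It therefore suffices to show
$\Leb(E_m(g)\cap\B_0)\ge ce^{-\kappa'm}$ for such $g$ and large $m$.

Apply Lemma~\ref{lem:graph} at $z$, in the original coordinates, to all constant
functions $h_0$ with values in $[-s,s]$. By part (ii) there is
$a\in(0,1/(4\gamma))$ with $\norm{h_j}_\infty\le Ce^{-aj}$. By part (iii) and
Fubini's theorem, a set of initial values of measure at least $ce^{-\kappa j}$ is
mapped in $j$ steps to within $Ce^{-aj}$ of $[0,1]\times\{0\}$. This segment is
invariant under the $e^L$-Lipschitz map $\Phi$. After $i$ further steps the
distance to the segment is therefore at most $Ce^{Li-aj}$. The segment has
positive distance from $U$. So for large $j$ these initial values belong to
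$E_{j+i}(g)$ for all $i\le aj/(2L)$. The assertion follows with
$\kappa'=\kappa/(1+a/(2L))$.
\end{proof}

\subsection{Main result}\label{sub:main}

\begin{theorem}\label{thm:main}
Consider the objects introduced in Theorem~\ref{thm:intro} and assume
{\rm(A1)--(A4)}. Let $p\in(0,\infty)$, and let $\iota=1$ if $\kappa=p\lambda$ and
$\iota=0$ otherwise. Then
\begin{enumerate}[(i)]
\item there are $c,C\in(0,\infty)$ such that for all large $n$
\begin{equation}\label{eq:main}
c\,(s_n^p+\pi_n)\le\E[\dist(\Theta_n,\cM)^p]
\le C\big(s_n^p+\pi_n(\ln n)^\iota\big),
\end{equation}
\item for $\nu\le1$ the process converges almost surely to an $\cM$-valued random
variable $\Theta_\infty$, and $\E[\norm{\Theta_n-\Theta_\infty}^p]$ satisfies
bounds of the form \eqref{eq:main},
\item for $\nu\le1$ and $p=2$ the difference
$\E[f(\Theta_n)]-\E[f(\Theta_\infty)]$ satisfies bounds of the form
\eqref{eq:main}, and
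\item for $\nu=1$, $\cS\ne\emptyset$, and every sufficiently small
$\varepsilon>0$ we have
\begin{equation}
\P(\dist(\Theta_n,\cM)>\varepsilon)\asymp n^{-\gamma\kappa}(\ln n)^{\ell-1}.
\end{equation}
\end{enumerate}
The almost sure convergence and all upper bounds hold without {\rm(A4)}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\nu>1$, item (i) is Lemma~\ref{lem:veryfast}. Let $\nu\le1$. Since
$\dist(\Theta_n,\cM)\le\norm{\Theta_n-\Theta_\infty}$,
Proposition~\ref{prop:upper} gives the convergence and the upper bounds in (i)
and (ii). Lemma~\ref{lem:lowmin} and Proposition~\ref{prop:lowsaddle} give the
lower bounds. Item (iii) follows from (ii) and Lemma~\ref{lem:objective}. The
upper bound in (iv) follows from \eqref{eq:calm} and Lemma~\ref{lem:upsaddle}
with $r=\varepsilon/2$. The lower bound in (iv) is
Proposition~\ref{prop:lowsaddle} with $r=2\varepsilon$. Hypothesis (A4) was used
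only for lower bounds.
\end{proof}

The two sides of \eqref{eq:main} differ in order only if $\nu=1$,
$\kappa=p\lambda$, and $\gamma\lambda\le1/2$. They then differ by at most a factor
$\ln n$, and we do not determine the exact order in that case.

Finally, consider the loss $\frac\alpha2\norm{\theta-x}^2$ and assume only that
$X_1$ has positive finite variance, as in \cite{JvW}. The conclusions of
Theorem~\ref{thm:intro} remain true, for an elementary reason. By
\cite[Section~2.3]{JvW}, the mean square errors $x_n$, $n\in\N$, are positive and
satisfy $x_n=(1-\alpha\gamma_n)^2x_{n-1}+c\gamma_n^2$ with a fixed $c>0$. For
$\nu\le1$ we have $S_n=(1-\alpha\gamma_n)^2S_{n-1}+(1+o(1))\gamma_n^2$, so induction
gives $x_n\asymp S_n\asymp s_n^2$. The expected gap in the objective function is
$\frac\alpha2x_n$, and the case $\nu>1$ is in \cite{JvW}. The one change is that
$\Theta_\infty=\E[X_1]$ is now to be read as the limit in mean square.

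\end{document}
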